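\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{No-Regret Learning for Logarithmic Pooling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Over $T$ time steps, a learner combines the forecasts of $m$ calibrated experts on $n$ outcomes by a weighted logarithmic pool, and is charged the log loss. Neyman and Roughgarden proved that online mirror descent with the Tsallis regularizer of order $\alpha \in (0, 1/2)$ has expected regret $O(m^{(3 - \alpha)/2} n \sqrt{T} \log T)$ against the best fixed weights. We give a short, self-contained proof of this theorem, for the same algorithm with the same step sizes. The proof controls the values of the loss functions instead of their gradients. Calibration enters through one expectation, and the rest is an induction that works for arbitrary bounded convex losses. The resulting bound has explicit constants and holds for every $T \ge 2$.
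\end{abstract}

\section{Introduction}

\subsection{Logarithmic pooling}
Let $\vect{p}^1, \dots, \vect{p}^m$ be forecasts in $\Delta^n$, the set of probability distributions on $n$ outcomes. Their \emph{logarithmic pool} with weights $\vect{w} \in \Delta^m$ is their weighted geometric mean, rescaled to be a distribution:
\[
p^*_j(\vect{w}) := \frac{1}{Z(\vect{w})} \prod_{i = 1}^m (p^i_j)^{w_i}, \qquad Z(\vect{w}) := \sum_{\ell = 1}^n \prod_{i = 1}^m (p^i_\ell)^{w_i},
\]
with the convention $0^0 = 1$. When outcome $j$ occurs, the pool is charged $-\ln p^*_j(\vect{w})$.

\subsection{Learning the weights}
\citet{nr} asked whether the weights can be learned online, with total loss close to that of the best fixed weight vector. Some restriction on the experts is needed: a heavily weighted expert who all but rules out the true outcome can make a single time step arbitrarily costly. They therefore required each expert to be \emph{calibrated}, while leaving the dependence among the experts to an adaptive adversary. Their main theorem says that a version of online mirror descent (OMD) then has expected regret $O(\sqrt{T} \log T)$.

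Their proof is organized around the gradient of the loss, and has four parts. It derives upper and lower tail bounds for each partial derivative. It bounds the movement of each weight in both directions, which takes a delicate estimate of the normalizing constant in the update. It sums these movements by means of a logarithmic potential function. Finally, it analyzes OMD a second time to cover the runs in which some gradient is large. The argument uses two general regret bounds from the literature and six auxiliary statements proved in an appendix.

\subsection{Our main result}
We prove that their algorithm, unchanged, has expected regret at most
\[
\frac{12}{\alpha}\, m^{(3 - \alpha)/2}\, n \sqrt{T} \ln T + m
\]
for all $m, n, T \ge 2$ and $\alpha \in (0, 1/2]$. This gives their theorem, including its dependence on $m$ and $n$, without the assumption that $T$ is large compared with $m$ and $n$.

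The first simplification is to look at losses. By convexity, no pool loses more than the worst expert, and by calibration the worst expert's loss has an exponential tail. This replaces both gradient tail bounds. It also replaces the second analysis of OMD, since on any run the regret is at most $T$ times the largest loss. We never compute the gradient.

The second is to recast the linearized losses as \emph{nonnegative rewards}. It then suffices to bound how fast a weight can increase, and for this we need only the sign of the normalizing constant. The total error caused by the increases is a small multiple of the largest cumulative reward. That is the very quantity being bounded, so the error can be moved to the other side of the inequality. This replaces the two-sided movement bounds and the logarithmic potential.

\section{Related work}

\subsection{Probabilistic opinion pooling}
See \citet{gz86} for the classical theory of the logarithmic pool. \citet{nr-qa} show that for a broad family of pooling methods, each paired with a proper loss, the loss is convex in the weights. For the logarithmic pool this is H\"older's inequality. The consequence that the pool loses at most the weighted average of the experts' losses is also well known; see \citet[\S A.12]{bal26} for a recent appearance in online learning.

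The setting, the algorithm and the theorem studied here are due to \citet{nr}, and are also presented in \citet[Chapter 6]{ney24}. We know of no proof other than theirs. We keep two features of it: the division into typical and exceptional runs, and the use of induction to keep the weights away from zero.

\subsection{Online learning with unbounded gradients}
Nonnegative rewards that are unbounded, but whose average under the learner's weights is fixed, are familiar from online portfolio selection. The Soft-Bayes algorithm of \citet{oll17} exploits exactly this structure, and its analysis also charges an error term to a sum over all experts. \citet{tcl23} obtain a comparable portfolio guarantee for OMD with the logarithmic barrier. The idea that a bound on the values of a convex function can stand in for a Lipschitz constant appears in the barrier subgradient method of \citet{nes11}. These works concern other algorithms, but they are the closest precedents for our use of rewards.

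Two further ingredients are standard. Lemma~\ref{lem:rewards} rests on the ``be the leader'' argument \citep{kv05}. The one-step estimate in Lemma~\ref{lem:stable} is of a kind common in the analysis of Tsallis regularizers for bandits; see \citet{zs21} and \citet[Lemma 8]{ith24}. We prove everything that we use.

\section{Preliminaries}
Throughout, $m, n, T \ge 2$. (With one expert or one outcome the regret is zero.) We write $\vect{e}_i$ for the weight vector that puts all of its mass on expert $i$.

\subsection{Calibration property}
\begin{definition}
A joint distribution of forecasts $\vect{p}^1, \dots, \vect{p}^m \in \Delta^n$ and an outcome $J \in [n]$ has the \emph{calibration property} if, for all $i \in [m]$ and $j \in [n]$, almost surely
\[
\PP[J = j \mid \vect{p}^i] = p^i_j.
\]
\end{definition}

\subsection{The online learning setting}
Time step $t \in [T]$ proceeds as follows.
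\begin{enumerate}[label=(\arabic*)]
	\item The learner commits to weights $\vect{w}^t \in \Delta^m$.
	\item Having seen $\vect{w}^t$ and the past, the adversary picks a joint distribution with the calibration property.
	\item Forecasts $\vect{p}^{t, 1}, \dots, \vect{p}^{t, m}$ and an outcome $J_t$ are drawn from it and revealed.
	\item The learner pays $L^t(\vect{w}^t)$, where $L^t(\vect{w}) := -\ln p^*_{J_t}(\vect{w})$ and $\vect{p}^*$ is the pool of these forecasts.
\end{enumerate}
Performance is measured by
\[
\Reg := \sup_{\vect{u} \in \Delta^m} \sum_{t = 1}^T \bigl(L^t(\vect{w}^t) - L^t(\vect{u})\bigr).
\]

\subsection{The algorithm}
Fix $\alpha \in (0, 1/2]$ and let $R(\vect{w}) := -\frac{1}{\alpha} \sum_i w_i^\alpha$. Algorithm~\ref{alg:omd} is the algorithm of \citet{nr}: OMD with regularizer $R$, with a safeguard that lowers the step size if a weight becomes very small.\footnote{They write the update as $\nabla R(\vect{w}^{t + 1}) = \nabla R(\vect{w}^t) - \eta_t \nabla L^t(\vect{w}^t)$, read modulo the all-ones vector. We use the coordinate form from their Appendix A, and make the initial value $\eta_0$ explicit.}

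\begin{algorithm}[ht]
	\caption{The OMD algorithm of Neyman and Roughgarden} \label{alg:omd}
	$\eta \gets 1 / (12 m^{(1 + \alpha)/2} n \sqrt{T} \ln T)$, \quad $\eta_0 \gets \eta$, \quad $\vect{w}^1 \gets (1/m, \dots, 1/m)$\;
	\For{$t = 1$ \KwTo $T$}{
		\eIf{$\eta \le \min_i (w_i^t)^\alpha$}
		{$\eta_t \gets \min(\eta_{t - 1}, \eta)$\;}
		{$\eta_t \gets \min(\eta_{t - 1}, \min_i w_i^t)$\;}
		Play $\vect{w}^t$ and receive $L^t$\;
		Set $(w_i^{t + 1})^{\alpha - 1} = (w_i^t)^{\alpha - 1} + \eta_t\, \partial_i L^t(\vect{w}^t) + c_t$ for all $i$, with $c_t$ such that $\vect{w}^{t + 1} \in \Delta^m$\;
	}
\end{algorithm}

For any real $v_1, \dots, v_m$, the sum $\sum_i (v_i + c)^{1/(\alpha - 1)}$ decreases continuously from $\infty$ to $0$ on $c > -\min_i v_i$. So $c_t$ exists and is unique, and all weights stay positive.

\begin{theorem}[{cf.\ \citealp[Theorem 3.2]{nr}}] \label{thm:main}
Against every adversary, Algorithm~\ref{alg:omd} satisfies
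\[
\EE[\Reg] \le \frac{12}{\alpha}\, m^{(3 - \alpha)/2}\, n \sqrt{T} \ln T + m.
\]
\end{theorem}

\section{Proof of the no-regret guarantee}

\subsection{Outline of proof}
Let $X := \max_{t, i} \ln (1 / p^{t, i}_{J_t})$ be the largest loss that any expert suffers during the run. The following lemma contains all that we need to know about pooling and calibration.

\begin{lemma} \label{lem:pool}
We have $\EE[e^X] \le mnT$. Almost surely, each $L^t$ is convex on $\Delta^m$, is differentiable where all weights are positive, and takes values in $[0, X]$.
\end{lemma}

\begin{proof}
Fix a time step, condition on everything before its draw, and drop the index $t$. By calibration, $p^i_J > 0$ almost surely and
\[
\EE\left[\frac{1}{p^i_J} \,\middle|\, \vect{p}^i\right] = \sum_{j :\, p^i_j > 0} p^i_j \cdot \frac{1}{p^i_j} \le n.
\]
Since $e^X \le \sum_{t, i} 1 / p^{t, i}_{J_t}$, the first claim follows.

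Next, $L(\vect{w}) = \ln Z(\vect{w}) - \sum_i w_i \ln p^i_J$, which is smooth where all weights are positive. H\"older's inequality gives $Z(\theta \vect{u} + (1 - \theta) \vect{v}) \le Z(\vect{u})^\theta Z(\vect{v})^{1 - \theta}$ for $0 < \theta < 1$, so $L$ is convex. Hence $L(\vect{w}) \le \max_i L(\vect{e}_i) = \max_i \ln(1 / p^i_J) \le X$. Finally, $L \ge 0$ because $p^*_J(\vect{w}) \le 1$.
\end{proof}

Put $\gamma := 4n \ln T$ and $\eps := \eta \gamma = 1/(3 m^{(1 + \alpha)/2} \sqrt{T})$. Until the final computation, we use only two facts about $\eta$ and $\gamma$:
\begin{equation} \label{eq:params}
	\gamma \ge 1 \qquad \text{and} \qquad 8 m \eps^2 T \le 1.
\end{equation}
Say that a run satisfies the \emph{small loss assumption} if every $L^t$ takes values in $[0, \gamma]$. Such runs are covered by a deterministic statement.

\begin{proposition} \label{prop:det}
Under the small loss assumption, $\Reg \le A / \eta$, where $A := m^{1 - \alpha} / \alpha$.
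\end{proposition}

Section~\ref{sec:rewards} reduces the proposition to a bound on cumulative rewards. Section~\ref{sec:induction} proves that bound by induction: while the weights rise slowly the cumulative rewards stay small, and while the cumulative rewards are small the weights rise slowly. Section~\ref{sec:finish} accounts for the remaining runs.

\subsection{From losses to rewards} \label{sec:rewards}
In this section and the next, the small loss assumption is in force. If $A \ge \eps T$, then $\Reg \le \gamma T \le A / \eta$ and we are done. So suppose that $A < \eps T$, and let $B := A + \eps T$. Then $B \ge m^{1 - \alpha} > 1$, and \eqref{eq:params} gives
\begin{equation} \label{eq:B}
	4 m \eps B \le 1.
\end{equation}

Define the \emph{reward} of expert $i$ at time $t$ to be
\[
r_i^t := \eps - \eta\, \nabla L^t(\vect{w}^t) \cdot (\vect{e}_i - \vect{w}^t).
\]
By convexity, $\nabla L^t(\vect{w}^t) \cdot (\vect{e}_i - \vect{w}^t) \le L^t(\vect{e}_i) - L^t(\vect{w}^t) \le \gamma$. Also $\sum_i w_i^t (\vect{e}_i - \vect{w}^t) = \vect{0}$. Therefore
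\begin{equation} \label{eq:r}
	r_i^t \ge 0, \qquad \vect{r}^t \cdot \vect{w}^t = \eps, \qquad \text{and hence} \qquad r_i^t w_i^t \le \eps.
\end{equation}
Write $\vect{S}^t := \vect{r}^1 + \dots + \vect{r}^t$, with $\vect{S}^0 = \vect{0}$, and $M_t := \max_i S_i^t$. For every $\vect{u} \in \Delta^m$, convexity gives
\begin{equation} \label{eq:linear}
	\eta \sum_{t = 1}^T \bigl(L^t(\vect{w}^t) - L^t(\vect{u})\bigr) \le \eta \sum_{t = 1}^T \nabla L^t(\vect{w}^t) \cdot (\vect{w}^t - \vect{u}) = \vect{S}^T \cdot \vect{u} - \eps T \le M_T - \eps T.
\end{equation}
Our goal is thus to show that $M_T \le B$.

Whenever $\eta_t = \eta$, the update can be written as
\begin{equation} \label{eq:update}
	(w_i^{t + 1})^{\alpha - 1} = (w_i^t)^{\alpha - 1} - r_i^t + \lambda_t, \qquad \lambda_t \ge 0,
\end{equation}
where $\lambda_t$ collects the terms that do not depend on $i$. It is nonnegative because otherwise every weight would strictly increase. Summing \eqref{eq:update} from the uniform start, we see that if the first $t$ step sizes equal $\eta$, then
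\begin{equation} \label{eq:level}
	(w_i^{t + 1})^{\alpha - 1} + S_i^t \quad \text{is the same for all } i.
\end{equation}

\subsection{Bounding regret under the small loss assumption} \label{sec:induction}
Call time step $t$ \emph{stable} if $\eta_t = \eta$ and $w_i^{t + 1} \le w_i^t + 4 \eps$ for all $i$.

\begin{lemma} \label{lem:rewards}
Let $0 \le t \le T$. If the first $t$ time steps are stable, then $M_t \le B$.
\end{lemma}

\begin{proof}
For $0 \le s \le t$, consider the concave function $F_s(\vect{w}) := \vect{S}^s \cdot \vect{w} + \frac{1}{\alpha} \sum_i w_i^\alpha$. By \eqref{eq:level}, its partial derivatives at $\vect{w}^{s + 1}$ are all equal, so $\vect{w}^{s + 1}$ maximizes it over $\Delta^m$. For $1 \le s \le t$ it follows that
\[
F_s(\vect{w}^{s + 1}) - F_{s - 1}(\vect{w}^s) \le F_s(\vect{w}^{s + 1}) - F_{s - 1}(\vect{w}^{s + 1}) = \vect{r}^s \cdot \vect{w}^{s + 1} \le \eps + 4 \eps \sum_{i = 1}^m r_i^s,
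\]
where the last step uses stability and \eqref{eq:r}. Sum over $s$. Since $F_0(\vect{w}^1) = A$ and $F_t(\vect{w}^{t + 1}) \ge \max_i F_t(\vect{e}_i) \ge M_t + 1$, we obtain
\[
M_t + 1 \le A + \eps t + 4 m \eps M_t \le B + M_t / B,
\]
using \eqref{eq:B}. This rearranges to $(B - 1) M_t \le (B - 1) B$, and $B > 1$.
\end{proof}

\begin{lemma} \label{lem:stable}
Let $1 \le t \le T$. If the first $t - 1$ time steps are stable, then so is time step $t$.
\end{lemma}

\begin{proof}
Choose $k$ with $w_k^t \ge 1/m$. For every $i$, \eqref{eq:level}, Lemma~\ref{lem:rewards} and \eqref{eq:B} give
\[
(w_i^t)^{\alpha - 1} = (w_k^t)^{\alpha - 1} + S_k^{t - 1} - S_i^{t - 1} \le m^{1 - \alpha} + B \le 2B \le \frac{1}{4 \eps}.
\]
As $\alpha \le 1/2$ and $\gamma \ge 1$, we get $(w_i^t)^\alpha \ge (w_i^t)^{1 - \alpha} \ge 4 \eps \ge \eta$. So the safeguard is not triggered, and $\eta_t = \eta$.

Now fix $i$ and let $z := r_i^t (w_i^t)^{1 - \alpha}$. By \eqref{eq:r}, we have $0 \le z \le \eps / (w_i^t)^\alpha \le 1/4$ and $z w_i^t \le \eps$. By \eqref{eq:update}, we have $(w_i^{t + 1})^{\alpha - 1} \ge (w_i^t)^{\alpha - 1} (1 - z)$. Hence
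\[
w_i^{t + 1} \le w_i^t (1 - z)^{-1/(1 - \alpha)} \le w_i^t (1 - z)^{-2} \le w_i^t (1 + 4z) \le w_i^t + 4 \eps.
\]
Here $(1 - z)^{-2} \le 1 + 4z$ on $[0, 1/4]$ because the left side is convex and the inequality holds at both endpoints.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
By Lemma~\ref{lem:stable} and induction, every time step is stable. Lemma~\ref{lem:rewards} gives $M_T \le B$, and then \eqref{eq:linear} gives $\eta \cdot \Reg \le B - \eps T = A$.
\end{proof}

\subsection{The case where the small loss assumption fails} \label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:pool}, all losses lie in $[0, X]$. If $X \le \gamma$, then Proposition~\ref{prop:det} applies. If $X > \gamma$, then $\Reg \le TX \le T \gamma e^{X - \gamma}$, because $x e^{-x}$ is decreasing for $x \ge 1$. In both cases $\Reg \le A / \eta + T \gamma e^{X - \gamma}$. Since $\EE[e^X] \le mnT$,
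\begin{equation} \label{eq:final}
	\EE[\Reg] \le \frac{m^{1 - \alpha}}{\alpha \eta} + m n T^2 \gamma e^{-\gamma}.
\end{equation}
Now substitute the values of $\eta$ and $\gamma$. The first term is $\frac{12}{\alpha} m^{(3 - \alpha)/2} n \sqrt{T} \ln T$. The second is $m \cdot 4n^2 \cdot T^2 \ln T \cdot T^{-4n}$, which is at most $m$ because $4n^2 \le 4^n \le T^{2n}$ and $T^2 \ln T \le T^{2n}$.
\end{proof}

\citet{nr} extend their theorem to approximately calibrated experts. That extension follows from the same argument, which also shows that a different step size makes the dependence on $n$ logarithmic.

\begin{corollary}
Let $\tau \ge 1$, and weaken the calibration property to $\PP[J = j \mid \vect{p}^i] \le \tau p^i_j$.
\begin{enumerate}[label=(\alph*)]
	\item Theorem~\ref{thm:main} holds with the additive term $m$ replaced by $\tau m$.
	\item If Algorithm~\ref{alg:omd} is instead run with $\eta = 1 / (\sqrt{8mT} \ln(\tau m n T^2))$, then
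	\[
	\EE[\Reg] \le \left(\frac{\sqrt{8}}{\alpha}\, m^{3/2 - \alpha} \sqrt{T} + 1\right) \ln(\tau m n T^2).
	\]
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:pool} now gives $\EE[e^X] \le \tau m n T$, so the second term of \eqref{eq:final} is multiplied by $\tau$. This proves (a). For (b), take $\gamma = \ln(\tau m n T^2)$. Then \eqref{eq:params} still holds, so the modified \eqref{eq:final} applies, and its second term equals $\gamma$.
\end{proof}

\section{Conclusion}
The no-regret guarantee for logarithmic pooling rests on two facts: the loss is a nonnegative convex function of the weights, and the loss of a calibrated expert has a bounded exponential moment. The form of the pool played no role after Lemma~\ref{lem:pool}. This bears on the question, raised by \citet{nr}, of learning weights for other pooling methods under unbounded losses. Whenever the loss is nonnegative, convex and differentiable in the weights, Proposition~\ref{prop:det} applies for any $\eta$ and $\gamma$ satisfying \eqref{eq:params}, and what remains is to bound the tail of a single expert's loss. We have not tried to optimize the dependence on $m$, and the proof does not settle whether the factor $\log T$ can be removed.

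\end{document}
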